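# Online service caching with few re-plans for multi-access edge computing: A triangular law for per-slot regret

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-access edge computing; Service caching; Constrained multi-armed bandit; Batched learning; Strong regret

## Abstract

An edge server observes the request rate of every service, but it observes a service's delay only where that service currently runs. In this paper, we ask how often the server must revise its caching plan in order to minimize latency under a QoS constraint on the request rates. Suppose that the server holds $L$ of $K$ services and that the $T$ time slots are planned in $M$ batches. Let $\alpha_q=1/(2-2^{1-q})$. For the usual signed regret, we show that the constraint is free: the minimax rate of regret and violation is $K(LT/K)^{\alpha_M}$, up to factors polynomial in $M$ and $\ln(KT)$. We then consider per-slot regret, in which slots that beat the optimum earn no credit. Here the optimal exponent of $T$ is $\alpha_q$, where $\binom q2<M\le\binom{q+1}2$, provided that $K\ge L+2q$. It improves only when $M$ passes a triangular number. Consequently, near-$\sqrt T$ performance takes $(1+o(1))\log_2\log_2T$ batches under signed regret and $(\frac12+o(1))(\log_2\log_2T)^2$ batches under per-slot regret.

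## 1. Introduction

Interactive applications benefit from running close to their users, and multi-access edge computing (MEC) provides servers for this purpose. Such a server has room for only a few services. Choosing them well requires knowing their request rates and delays, and these must be learned while the system is running.

Chu et al. [1] cast this task as a constrained multi-armed bandit problem. The objective is total latency, and the constraint is a lower bound on the rate of tasks served at the edge. Their model mixes two kinds of feedback. The constraint has *full feedback*, because every request passes through the server. The objective has *complementary feedback*: a cached service reveals its edge delay, and any other service reveals its cloud delay. Their CCB algorithm re-plans in every slot and has regret $\tilde O((K-L)\sqrt{KT})$, while their Explore-First algorithm re-plans only once.

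In this paper, we ask what can be achieved with a given number of plans. For unconstrained bandits, the optimal exponent with $M$ batches is $\alpha_M$ [2,3]. One might expect a fully observed constraint to change nothing, since it needs no exploration. However, the server keeps learning the request rates as time passes. The caches that it has been comparing may all turn out to be slightly infeasible, leaving only alternatives that it had good reason to neglect.

More specifically, we first propose Barrier Caching (BC), which attains the exponent $\alpha_M$ for signed regret in spite of this effect. The negative regret collected on the discarded caches pays for catching up on the others. We prove a matching lower bound in $K$, $L$ and $T$.

We then consider per-slot regret, also called strong regret, for which this payment is not allowed. Catching up now consumes batches, and it can be forced repeatedly. We determine the optimal exponent by giving a restart-based algorithm and a lower bound against all algorithms. Table 1 shows the outcome. To our knowledge, this is the first polynomial separation between the two notions of regret under limited adaptivity.

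**Table 1.** Optimal exponent of $T$. The last row assumes $K\ge L+8$.

| Batches $M$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Signed regret | 1 | 2/3 | 4/7 | 8/15 | 16/31 | 32/63 | 64/127 |
| Per-slot regret | 1 | 2/3 | 2/3 | 4/7 | 4/7 | 4/7 | 8/15 |

Section 2 sets up the model. Section 3 treats signed regret, and Section 4 treats per-slot regret. Section 5 reviews related work and Section 6 concludes. All proofs are in the appendices.

## 2. System model and problem formulation

### 2.1. System model

We use the model of [1]. There are $K$ services and the server has capacity $1\le L\le K$. A *cache* is an element of
$$\mathcal X=\{x\in\{0,1\}^K:\textstyle\sum_ix_i\le L\}.$$
In slot $t$, service $i$ has an edge delay $m_i^t$, a cloud delay $c_i^t$ and an arrival rate $\beta_i^t$, all in $[0,1]$. The vectors $(m^t,c^t,\beta^t)$ are i.i.d. over time, with unknown mean $(m,c,\beta)$. Coordinates within a slot may be dependent.

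After choosing $x_t\in\mathcal X$, the server observes all of $\beta^t$. It also observes $m_i^t$ if $i$ is cached, and $c_i^t$ otherwise.

In the slot in which a service is loaded, its delay may follow a different law on $[0,1]$. Our algorithms discard these observations, and each load adds at most one unit of latency. Our lower bounds hold even when loading is free.

### 2.2. Problem formulation

Let $g=c-m$ be the vector of *gains*, so that cache $x$ has mean latency $\sum_ic_i-g\cdot x$. A cache is *feasible* if $\beta\cdot x\ge h$, where $h$ is a known threshold. We assume only that some cache is feasible. Let $x^*$ maximize $g\cdot x$ over feasible caches, and put
$$r_t=g\cdot(x^*-x_t),\qquad v_t=h-\beta\cdot x_t .$$
We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$, and define
$$\mathrm{Reg}(T)=\sum_{t\le T}r_t,\qquad \mathrm{Vio}(T)=\Big[\sum_{t\le T}v_t\Big]^+,\qquad \mathrm{Vio}^+(T)=\sum_{t\le T}v_t^+ .$$
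The first two are the measures of [1], written with means in place of realized values. We prove upper bounds for $\mathrm{Vio}^+$ and lower bounds for $\mathrm{Vio}$, so our theorems hold for either.

An *$M$-batch algorithm* divides the horizon into at most $M$ batches. At the start of each batch, it uses all past feedback and its own randomness to fix the length of the batch and the cache for each of its slots. Let $\tau_b$ be the last slot of batch $b$, with $\tau_0=0$ and $\tau_b=T$ once the horizon is reached. We study
$$\mathcal R(M)=\inf_{M\text{-batch algorithms}}\ \sup_{\text{instances}}\ \max\{\mathbb E\,\mathrm{Reg}(T),\ \mathbb E\,\mathrm{Vio}(T)\}.$$

## 3. BC and its performance analysis

### 3.1. Algorithm

Fix a number of *levels* $q\le M$ and a failure probability $\delta\in(0,1)$. Let $\Lambda=\ln(6KM/\delta)$ and $Q=8K\Lambda$. We set
$$R=R_q=Q\,(LT/Q)^{\alpha_q},\qquad n_k=\frac QL\Big(\frac RQ\Big)^{2-2^{1-k}}\quad(1\le k\le q).$$
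We assume $T\ge QL$. Then $R\ge QL\ge 8KL$, the $n_k$ are nondecreasing, and
$$n_1=\frac RL,\qquad n_k=R\sqrt{\frac{n_{k-1}}{8KL\Lambda}},\qquad n_q=T. \tag{1}$$
The algorithm has three components.

**Plausible caches.** Let $\mathcal F_1=\mathcal X$. For $k\ge2$, let $\hat\beta_k$ be the mean arrival vector over the first $\lceil n_{k-1}\rceil$ slots, and let
$$\mathcal F_k=\Big\{x\in\mathcal F_{k-1}:\ \hat\beta_k\cdot x+L\sqrt{\Lambda/(2n_{k-1})}\ge h\Big\}. \tag{2}$$
If this family is empty, we keep $\mathcal F_{k-1}$.

**Planning.** For a compact convex set $C\subseteq\operatorname{conv}\mathcal X$, let $\mathrm{Plan}(C,\hat g,n)$ be the maximizer over $p\in C$ of
$$n\,\hat g\cdot p+\frac RK\sum_{i=1}^K\big[\ln(1+np_i)+\ln(1+n(1-p_i))\big]. \tag{3}$$
Here $p_i$ is the fraction of time for which service $i$ will be cached. The two logarithms reward samples of the two complementary delays.

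**Sampling.** The routine $\mathrm{Segment}(p,n)$ takes a convex decomposition $p=\sum_j\lambda_jx^j$ into at most $K+1$ caches. It holds each $x^j$ for $\lceil\lambda_jn\rceil+1$ consecutive slots and ignores the delays in the first of them. It returns $\hat g=\hat c-\hat m$, computed from this segment alone, with an empty average set to zero. When $p$ is planned over $\operatorname{conv}\mathcal F_k$, we take all $x^j$ in $\mathcal F_k$, as Carathéodory's theorem permits.

**Procedure 1** Barrier Caching (BC).

**Input:** $K,L,h,T,M,\delta$. **Output:** A cache for each slot up to $T$.

1. Set $q=M$ and $\hat g_0=0$.
2. For $k=1,\dots,q$, compute $p_k=\mathrm{Plan}(\operatorname{conv}\mathcal F_k,\hat g_{k-1},n_k)$ and run $\hat g_k=\mathrm{Segment}(p_k,n_k)$.

**Theorem 3.1.** *Let $T\ge8KL\Lambda$. BC uses at most $M$ batches and $2KLM$ loads. With probability at least $1-\delta$,*
$$\max_{t\le T}\mathrm{Reg}(t)\le13MR_M,\qquad \mathrm{Vio}^+(T)\le2MR_M .$$

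**Proof.** See Appendix A. □

Note that $R_M\le\sqrt{8\Lambda}\,K(LT/K)^{\alpha_M}$, and that loading adds at most $MR_M/4$ to the latency. With $M=\lceil\log_2\log_2T\rceil$, both bounds are $\tilde O(\sqrt{KLT})$.

The intuition is as follows, for constant $K$ and $L$. Suppose the leading cache is discarded after a batch of length $n$, and the next candidates are worse by $\Delta$. The barrier has given them about $R/\Delta$ samples, so their gains are known to within $\sqrt{\Delta/R}$. The next batch has length $R\sqrt n$ and may cost
$$\sqrt{Rn\Delta}\le(R+n\Delta)/2.$$
But the discarded leader has already contributed about $-n\Delta$ to the regret.

**Remark.** Optimizing over $\operatorname{conv}\mathcal F_k$ involves 0–1 programs, as CCB does. If only $\mathrm{Reg}(T)$ and $\mathrm{Vio}(T)$ matter, one can impose (2) directly on the vector $p$. Each plan is then a concave program with $O(K+M)$ linear constraints. The same two bounds hold, even against the best feasible *fractional* cache. Details are at the end of Appendix A.

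### 3.2. Lower bound

BC is optimal up to factors polynomial in $M$ and $\Lambda$, even among algorithms that face no constraint.

**Theorem 3.2.** *Let $T\ge K/L$ and $h=0$. For every $M$-batch algorithm there is an instance with*
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{K(LT/K)^{\alpha_M}}{256\,M^{5/2}} .$$

**Proof.** See Appendix B. □

## 4. Online caching under per-slot regret

### 4.1. Problem formulation

A slot has $r_t<0$ only if its cache is infeasible. Signed regret therefore lets an algorithm offset poor latency for later users by having broken the QoS requirement earlier. Following [7,8], we remove this credit and define
$$\mathrm{Reg}^+(T)=\sum_{t\le T}r_t^+ .$$
Let $\mathcal R^+(M)$ be defined like $\mathcal R(M)$, with $\mathrm{Reg}^+$ in place of $\mathrm{Reg}$. Let $q(M)$ be the integer $q$ such that
$$\binom q2<M\le\binom{q+1}2 .$$
Its successive values are $1,2,2,3,3,3,4,\dots$

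### 4.2. Restart-based algorithm

Our second algorithm works in phases. It freezes the plausible family during each phase, and it returns to its coarsest delay estimates when a new phase begins.

**Procedure 2** Restarted Barrier Caching (RBC).

**Input:** $K,L,h,T,M,\delta$. **Output:** A cache for each slot up to $T$.

1. Set $q=q(M)$. Compute $p_1=\mathrm{Plan}(\operatorname{conv}\mathcal X,0,n_1)$ and run $\hat g_1=\mathrm{Segment}(p_1,n_1)$.
2. For each phase $s=2,\dots,q$:
   - Compute $\mathcal F_s$.
   - For $k=2,\dots,s$, compute $p_k=\mathrm{Plan}(\operatorname{conv}\mathcal F_s,\hat g_{k-1},n_k)$ and run $\hat g_k=\mathrm{Segment}(p_k,n_k)$.

Every phase starts from the same $\hat g_1$. The number of batches is at most $1+\binom q2\le M$.

**Theorem 4.1.** *Let $T\ge8KL\Lambda$. RBC uses at most $M$ batches and $2KLM$ loads. With probability at least $1-\delta$,*
$$\mathrm{Reg}^+(T)\le13MR_{q(M)},\qquad \mathrm{Vio}^+(T)\le2MR_{q(M)} .$$

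**Proof.** See Appendix C. □

### 4.3. Lower bound

RBC discards almost all of its delay data. Our main result shows that it nevertheless wastes no batch: with one batch fewer than it uses, no algorithm attains its exponent.

**Theorem 4.2.** *Let $1\le J\le q$, $K\ge L+2J$, $T\ge3$ and $M\le Jq-\binom J2$. Then*
$$\mathcal R^+(M)\ge\frac{T^{\alpha_q}}{1200\,J^2q^2}.$$
*This holds even if the algorithm is given a cache with $\beta\cdot x\ge h+\frac12$.*

**Proof.** See Appendix D. □

Take $J=q=q(M)$ and combine this with Theorem 4.1 for $\delta=1/T$. For fixed $M$, $L$ and $K\ge L+2q(M)$, we obtain
$$\mathcal R^+(M)=\tilde\Theta\big(T^{\alpha_{q(M)}}\big),\qquad\text{whereas}\qquad\mathcal R(M)=\tilde\Theta\big(T^{\alpha_M}\big).$$

The hard instances contain pairs of tied services with decreasing gains. The server can increase its use of the best pair by only one level per batch, because it does not know that the pair is tied. Once it completes a batch of a new record length, the arrivals in that batch reveal that the pair is slightly infeasible. The next pair has hardly been sampled, so the climb starts again. The successive climbs take $1,2,\dots,q$ batches.

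**Remark.** The loss requires both unknowns. If $\beta$ is known, we can run BC with the true feasible family as $\mathcal F_k$ for $k\ge2$. Then $r_t\ge0$ after the first batch, so the exponent $\alpha_M$ holds for per-slot regret. If the delays are known, holding the best cache of $\mathcal F_k$ throughout batch $k$ gives $\mathrm{Reg}^+=0$ and the violation bound of Theorem 3.1.

### 4.4. Performance comparison

Some condition on $K$ is necessary for the quadratic growth. This follows from applying the lazy updates of [4,6] to CCB.

**Lemma 4.1.** *Let $T\ge4$ and $q=\lceil\log_2\log_2T\rceil$. Then*
$$\mathcal R^+\big((2K+1)q+1\big)=O\big(Kq\sqrt{T\ln(KT)}+KLq\big).$$

**Theorem 4.3.** *Let $\ell=\log_2\log_2T$ and $K\le(\ln T)^a$ for a constant $a$. Let $a'$ be a sufficiently large constant depending on $a$. Let $M_T$ and $M_T^+$ be the least $M$ for which $\mathcal R(M)$ and $\mathcal R^+(M)$, respectively, are at most $\sqrt T(\ln T)^{a'}$. As $T\to\infty$:*

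1. *$M_T=(1+o(1))\,\ell$.*
2. *If $K\ge L+2\ell$, then $M_T^+=(\frac12+o(1))\,\ell^2$.*
3. *If $K\ge2L$, then $M_T^+=\Theta(\ell\min\{K,\ell\})$.*

**Proof.** See Appendix E for both statements. □

## 5. Related work

The model, and the use of segments that discard the slot after a load, come from Chu et al. [1]. Faizal et al. [11] study file caching with restricted update times. Their objective is determined by the observed requests, so no exploration is needed.

The exponent $\alpha_M$ and the grid behind (1) are due to Perchet et al. [2], following the $O(\log\log T)$ schedule of Cesa-Bianchi et al. [4]. Gao et al. [3] extended them to many arms and adaptive batch lengths. Our Appendix B and Lemma D.1 build on their change-of-measure argument. For $L=1$, the dependence $K^{1-\alpha}T^\alpha$ appears under switching budgets in [5].

For unconstrained combinatorial semi-bandits, Kim et al. [6] obtain regret $\tilde O(\sqrt{KLT})$ with $O(K\log\log T)$ rounds of updates, and $\tilde O(L\sqrt{KT})$ with $O(\log\log T)$ rounds. On caches, BC combines the better regret with the smaller number of rounds, under an unknown constraint. They also treat general action sets and bound the number of solver calls, which we do not.

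The closest constrained result is by Simchi-Levi, Xu and Zhao [12]. They study bandits with knapsacks under a switching budget, with inventories proportional to $T$ and regret measured on total reward. There, each resource constraint shifts the phase transitions by one switch, and $\Theta(\log\log T)$ switches still suffice. In Theorem 4.2, a single constraint changes the spacing of the transitions.

Regret without cancellation is studied for safe bandits in [7] and for constrained Markov decision processes in [8–10]. With unrestricted adaptivity it has the same $\sqrt T$ rate as signed regret.

The planner (3) is a two-sided form of log-barrier exploration, or inverse gap weighting [13–15]. Lemma A.2 adapts the induction over epochs in [14,15] to a shrinking decision set and a comparator that earlier decisions may beat. Spending an accumulated surplus on exploration also occurs in conservative bandits [16], and the repeated loss of leading actions occurs with dying experts [17]. In our problem no action is removed from outside. The removals are timed by the algorithm's own batch lengths.

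## 6. Conclusion and future work

We determined how the optimal regret exponent of QoS-constrained service caching depends on the number of plans. The fully observed constraint costs no batches under signed regret. Under per-slot regret and with enough services, reaching the exponent $\alpha_q$ takes exactly $1+\binom q2$ batches instead of $q$. Three questions remain.

(1) *Small service pools.* For $K<L+2q(M)$, we have not determined the exact per-slot exponent.

(2) *Large service pools.* Our per-slot bounds match in $T$, but not in $K$ and $L$.

(3) *Practical horizons.* Our results are worst-case and the constants are not optimized. We have not evaluated the algorithms on traces.

## Appendix A. Proof of Theorem 3.1

The *clean event* is the event that both of the following hold:

- Every $\hat\beta_k$ satisfies $\|\hat\beta_k-\beta\|_\infty\le\sqrt{\Lambda/(2n_{k-1})}$.
- Every completed $\mathrm{Segment}(p,n)$ satisfies, for all $i$,
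$$|\hat m_i-m_i|\le\sqrt{\frac\Lambda{1+np_i}},\qquad|\hat c_i-c_i|\le\sqrt{\frac\Lambda{1+n(1-p_i)}}. \tag{4}$$

Given the past, the sample sizes in a segment are fixed, and they are at least $np_i$ and $n(1-p_i)$. By Hoeffding's inequality, an average of $N\ge1$ samples has error above $\sqrt{\Lambda/(2N)}$ with probability at most $2e^{-\Lambda}$. Moreover $2N\ge1+N$, and for $N=0$ the error is at most $1\le\sqrt\Lambda$. A union bound over at most $3KM$ estimates shows that the clean event has probability at least $1-\delta$. We assume it from now on. In particular, $x^*\in\mathcal F_k$ for all $k$.

A *ladder* consists of compact convex sets $\operatorname{conv}\mathcal X=C_1\supseteq\dots\supseteq C_s$ and points $p_k=\mathrm{Plan}(C_k,\hat g_{k-1},n_k)$. Here $\hat g_0=0$, and $\hat g_k$ is returned by $\mathrm{Segment}(p_k,n_k)$. Define
$$w_k(y)=\frac1K\sum_i\left[\frac{1+n_ky_i}{1+n_kp_{k,i}}+\frac{1+n_k(1-y_i)}{1+n_k(1-p_{k,i})}\right].$$
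This function is affine, it is positive on $[0,1]^K$, and $w_k(p_k)=2$.

**Lemma A.1.** *We have $w_1\le2$ on $C_1$. For $k\ge2$ and $y\in C_k$,*
$$w_k(y)\le3+\frac{n_k}R\,g\cdot(p_k-y)+\frac{w_{k-1}(y)+w_{k-1}(p_k)}8 . \tag{5}$$

**Proof.** The derivative of (3) at $p_k$ in the direction $y-p_k$ is
$$n_k\hat g_{k-1}\cdot(y-p_k)+R(w_k(y)-2),$$
and it is nonpositive. Hence
$$w_k(y)\le2+\frac{n_k}R\,\hat g_{k-1}\cdot(p_k-y). \tag{6}$$
This proves the claim for $k=1$.

For $k\ge2$, write $n=n_{k-1}$, $z=p_k$, $W=w_{k-1}(y)+w_{k-1}(z)$ and
$$u_i=\frac1{1+np_{k-1,i}}+\frac1{1+n(1-p_{k-1,i})}.$$
By (4), $|\hat g_{k-1,i}-g_i|^2\le2\Lambda u_i$. Since $|y_i-z_i|$ is at most both $y_i+z_i$ and $(1-y_i)+(1-z_i)$, we have $\sum_i|y_i-z_i|u_i\le KW/n$. The Cauchy–Schwarz inequality and $\|y-z\|_1\le2L$ give
$$|(\hat g_{k-1}-g)\cdot(z-y)|^2\le4KL\Lambda W/n .$$
By (1), replacing $\hat g_{k-1}$ with $g$ in (6) therefore costs at most $\sqrt{W/2}\le1+W/8$. □

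Fix a comparator $x^\circ\in C_s$. With $p_k=\sum_j\lambda_jx^j$ the decomposition used at level $k$, put
$$D_k(y)=\frac{n_k}R\,g\cdot(x^\circ-y),\qquad d_k=D_k(p_k),\qquad e_k=\sum_j\lambda_jD_k(x^j)^+ .$$
Up to rounding, $Rd_k$ and $Re_k$ are the signed and per-slot regrets of level $k$ against $x^\circ$. By convexity, $d_k^+\le e_k$.

**Lemma A.2.** *Every ladder satisfies*
$$\sum_{k=2}^sd_k^+\le12(s-1)+\sum_{k=2}^{s-1}d_k^- . \tag{7}$$
*If the caches used at each level $k$ lie in $C_k$, then (7) also holds with $e_k$ in place of $d_k^+$.*

**Proof.** Assume $s\ge2$. Let $B_1=2$ and $B_k=3+d_k^-+B_{k-1}/4$. We prove by induction that
$$w_k(y)\le B_k+2D_k(y)^+\qquad(y\in C_k). \tag{8}$$
Lemma A.1 gives the case $k=1$. For $k\ge2$, apply the induction hypothesis to $y,p_k\in C_{k-1}$, and note that $D_{k-1}^+\le D_k^+$. Then (5) gives
$$
\begin{aligned}
w_k(y)&\le3+D_k(y)-d_k+\frac{B_{k-1}+D_k(y)^++d_k^+}4\\
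&\le B_k-\frac34d_k^++\frac54D_k(y)^+ .
\end{aligned}
$$
This proves (8).

Taking $y=x^\circ$ in the last display gives $\frac34d_k^+\le B_k$. If $d_k^+>0$ then $d_k^-=0$, so in all cases
$$d_k^+\le4+B_{k-1}/3. \tag{9}$$

Now suppose that all $x^j$ lie in $C_k$. The numbers $D_k(x^j)-d_k$ have weighted mean zero, so their positive and negative parts have equal means. By (5) and $w_k\ge0$,
$$(d_k-D_k(x^j))^+\le3+\frac{w_{k-1}(x^j)+w_{k-1}(p_k)}8 .$$
We average over $j$, use that $w_{k-1}$ is affine, and then apply (8) and (9):
$$e_k\le d_k^++3+\frac{w_{k-1}(p_k)}4\le\frac32d_k^++3+\frac{B_{k-1}}4\le9+\frac34B_{k-1}.$$
By (9), the final bound holds for $d_k^+$ without any assumption on the $x^j$.

Finally, summing the recursion for $B_k$ gives
$$\frac34\sum_{k=1}^{s-1}B_k\le2+3(s-2)+\sum_{k=2}^{s-1}d_k^- .$$
Both claims follow. □

Now we prove the theorem. A segment uses at most $2K$ caches, so it makes at most $2KL$ loads. It exceeds its nominal durations $\lambda_jn_k$ by at most $4K$ slots in total. Every slot has regret at most $2L$ and violation at most $h\le L$. Rounding therefore adds at most $R$ to the regret of a segment and $R/2$ to its violation. A segment of level $k$ lasts at least $n_k$ slots, so $\hat\beta_{k+1}$ is available when needed and the horizon is reached.

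*Violation.* Level 1 contributes at most $Ln_1+R/2=3R/2$. For $k\ge2$, every $x\in\mathcal F_k$ has $h-\beta\cdot x\le L\sqrt{2\Lambda/n_{k-1}}$. By (1),
$$n_kL\sqrt{2\Lambda/n_{k-1}}=\frac R2\sqrt{L/K}\le\frac R2 . \tag{10}$$
So each later level contributes at most $R$.

*Regret.* Level 1 contributes at most $2Ln_1+R=3R$, and so does any initial part of it. If slot $t$ lies in level $s\ge2$, apply Lemma A.2 with $x^\circ=x^*$. Since $d_k\le e_k-d_k^-$,
$$\frac{\mathrm{Reg}(t)}R\le3+\sum_{k=2}^{s-1}(d_k+1)+(e_s+1)\le3+13(s-1).$$
This proves the theorem. □

*The fractional variant.* Let $C_k$ consist of the points of $C_{k-1}$ that satisfy the inequality in (2). Let $x^\circ$ be the best feasible point of $\operatorname{conv}\mathcal X$, and decompose each $p_k$ into arbitrary caches. If a segment would overrun the $T'$ remaining slots, run it with nominal length $(T'-4K)^+\le n_k$ and fill the rest arbitrarily. Its regret is then at most $R(d_k^++1)$. The calculation above, using (7), bounds $\mathrm{Reg}(T)$. Applying (10) to $p_k$ bounds $\mathrm{Vio}(T)$.

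## Appendix B. Proof of Theorem 3.2

We use the following standard fact here and in Appendix D. Suppose two experiments differ only in Bernoulli observations whose means lie in $[1/4,3/4]$ and differ by $\varepsilon$. Suppose the first experiment reads at most $U$ of these observations in expectation. Each has relative entropy at most $16\varepsilon^2/3$, so the chain rule and Pinsker's inequality bound the total variation distance by
$$2\varepsilon\sqrt U. \tag{11}$$

Let $N=\lfloor K/L\rfloor$, $A=(T/N)^{\alpha_M}\ge1$ and $\theta=1/(8M\sqrt{M+1})$. Put $\nu_k=NA^{2-2^{1-k}}$ for $0\le k\le M$, so that $\nu_0=N$ and $\nu_M=T$. Let $\varepsilon_0=0$. For $k\ge1$, let $\varepsilon_k=\theta\sqrt{N/\nu_{k-1}}$, so that $\varepsilon_k\nu_k=\theta NA$.

Form $L$ disjoint blocks of $N$ services. Independently for each block $j$, draw uniformly a level $k_j\in\{0,\dots,M\}$, a service $i_j$ in the block, and a sign $\sigma_j$. Service $i_j$ has gain $\sigma_j\varepsilon_{k_j}$, and all other gains are zero. Cloud delays equal $1/2$, edge delays are independent Bernoulli variables, and all rates equal $1$.

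The regret is a sum over blocks. Block $j$ contributes $\varepsilon_{k_j}$ whenever $i_j$ is absent and $\sigma_j=+$, or is cached and $\sigma_j=-$.

The events $E_k=\{\tau_{k-1}<\nu_{k-1},\ \tau_k\ge\nu_k\}$, for $1\le k\le M$, cover the sample space. Let $E_k^{i,+}$ be the part of $E_k$ on which $i$ is absent in at least $\nu_k/2$ slots of the first $k$ batches. Define $E_k^{i,-}$ in the same way with "cached". These two events cover $E_k$. Both are determined by the algorithm's randomness and the first $\lfloor\nu_{k-1}\rfloor$ slots.

Let $\mathbb Q_j$ be the law given $k_j=0$. For $i$ in block $j$, let $U_{k,i}$ be the $\mathbb Q_j$-expected number of those slots in which $i$ is cached. Since $k_j=0$ has probability $1/(M+1)$,
$$\sum_iU_{k,i}\le(M+1)L\nu_{k-1}.$$
By (11), passing from $\mathbb Q_j$ to the law given $(k_j,i_j,\sigma_j)=(k,i,\sigma)$ changes the probability of $E_k^{i,\sigma}$ by at most $2\varepsilon_k\sqrt{U_{k,i}}$. By Jensen's inequality, the average of this quantity over all $LN$ services is at most $2\theta\sqrt{M+1}=1/(4M)$.

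Under that conditional law, block $j$ contributes at least $\theta NA/2$ on $E_k^{i,\sigma}$. The regret averaged over the prior is therefore at least
$$\frac{\theta NA}{4(M+1)}\sum_{j=1}^L\sum_{k=1}^M\Big(\mathbb Q_j(E_k)-\frac1{2M}\Big)\ge\frac{\theta LNA}{8(M+1)} .$$
Since $N\ge K/(2L)$, we have $LNA\ge K(LT/K)^{\alpha_M}/\sqrt2$. Using $M+1\le2M$ completes the proof. □

## Appendix C. Proof of Theorem 4.1

We use the clean event and the bounds on loads, rounding and level 1 from Appendix A. Phase $s$ follows a segment of level $s-1$, so $\mathcal F_s$ is available when the phase starts. Each of its segments uses caches in $\mathcal F_s$ and has nominal length at most $n_s$. By (10), each contributes at most $R$ to $\mathrm{Vio}^+$.

The first batch and the segments of phase $s$ form a ladder with $C_2=\dots=C_s=\operatorname{conv}\mathcal F_s$. Let $x^\circ$ maximize $g\cdot x$ over $\mathcal F_s$. Then $d_k^-=0$ for all $k\ge2$. Since $x^*\in\mathcal F_s$, every $x\in\mathcal F_s$ satisfies
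$$(g\cdot(x^*-x))^+\le g\cdot(x^\circ-x).$$
By Lemma A.2, the per-slot regret of the phase, including rounding, is at most $13R$ times its number of segments. If the horizon ends during the phase, we apply the lemma to the levels that were started. Summing gives $\mathrm{Reg}^+(T)\le3R+13(M-1)R$. □

## Appendix D. Proof of Theorem 4.2

Let $\theta=1/(10Jq)$ and $A=(T/3)^{\alpha_q}\ge1$. For $k\ge0$, put
$$\nu_k=A^{2-2^{1-k}},\qquad\varepsilon_k=\theta/\sqrt{\nu_k}.$$
Then $\nu_0=1$, $\nu_q=T/3$ and $\varepsilon_k\nu_{k+1}=\theta A$. The $\varepsilon_k$ are nonincreasing, with $\varepsilon_0=\theta$.

**Instances.** Let $h=L-\frac12$ and $s_0=q+2-J\ge2$. Cloud delays equal $1$. Edge delays and arrivals are independent Bernoulli variables. There are three kinds of services:

- $L-1$ *anchors*, with gain $1$ and rate $1$.
- $J$ *pairs* $P_{s_0},\dots,P_{q+1}$. Both services in $P_j$ have gain $\frac12-(j-s_0+1)\theta$.
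- At least one *spare*, with gain $0$ and rate $1$.

The anchors together with a spare have total rate $h+\frac12$.

In instance $I_s$, for $s_0\le s\le q+1$, the services in $P_j$ have rate $\frac12-\varepsilon_{j-1}$ if $j<s$, and rate $\frac12$ if $j\ge s$. We write $\mathbb P_s$ for its law. For $i\in P_s$, the instance $I_s^{k,i}$ is obtained from $I_s$ by raising the gain of $i$ by $\varepsilon_k$.

**Costs.** Define the *cost* of slot $t$ as $z_t=3r_t^++v_t$. Call a cache *regular* if it consists of all anchors and one paired service. A regular cache has $v_t\ge0$.

In all our instances, every service other than an anchor has gain at most $\frac12$. An irregular cache therefore has gain at most $L-1$. It has $r_t\ge\frac14$ and $v_t\ge-\frac12$, so its cost is at least $\frac14$. Thus all costs are nonnegative. The optimal caches in $I_s$ are the regular caches that use $P_s$, and we obtain three facts:

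- (a) In $I_s$, a slot that caches no service of $P_s$ costs at least $\varepsilon_{s-2}$.
- (b) In $I_s$, a slot that caches a service of $P_{s+1}$ costs at least $\varepsilon_0$.
- (c) In $I_s^{k,i}$, a slot that caches the partner of $i$ costs at least $\varepsilon_k$.

For (a), a regular cache using $P_j$ has $v_t=\varepsilon_{j-1}\ge\varepsilon_{s-2}$ if $j<s$, and $r_t\ge\theta$ if $j>s$.

Suppose that some algorithm has $\max\{\mathbb E\,\mathrm{Reg}^+,\mathbb E\,\mathrm{Vio}\}\le\theta^2A/4$ on all these instances. Then $\mathbb E\sum_tz_t\le\theta^2A$. If $Y$ counts slots that each cost at least $\varepsilon_k$, Markov's inequality gives
$$\Pr(Y>\nu_{k+1})\le\theta,\qquad\Pr(Y>\nu_{k+1}/2)\le2\theta. \tag{12}$$

Let $N_s(b)$ be the number of slots in the first $b$ batches that cache a service of $P_s$. Both $N_s(b+1)$ and $\tau_{b+1}$ are fixed by the end of batch $b$.

**Lemma D.1 (one level per batch).** *For all $s$, $b$ and $k$,*
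$$\mathbb P_s\big(N_s(b+1)\le\nu_{k+1}\big)\ge\mathbb P_s\big(N_s(b)\le\nu_k\big)-8\theta .$$

**Proof.** For $i\in P_s$, let $H_i$ be the event that $N_s(b)\le\nu_k$ and that the partner of $i$ is cached in more than $\nu_{k+1}/2$ slots of the first $b+1$ batches. If $N_s(b)\le\nu_k$ and $N_s(b+1)>\nu_{k+1}$, then one of the two events $H_i$ occurs.

We can decide $H_i$ while reading at most $\nu_k$ edge delays of $i$. To do so, run the algorithm and stop as soon as the plan of one of the first $b$ batches would take $N_s$ above $\nu_k$. If this never happens, inspect the plan of batch $b+1$ without running it.

By (11), the probabilities of $H_i$ in $I_s$ and in $I_s^{k,i}$ differ by at most $2\varepsilon_k\sqrt{\nu_k}=2\theta$. By (c) and (12), the latter is at most $2\theta$. Hence $\mathbb P_s(H_i)\le4\theta$ for each of the two choices of $i$. □

**Lemma D.2 (forced restart).** *Let $\pi=\mathbb P_s(N_s(b)\le\nu_{s-1})$. Then $\mathbb P_s(\tau_b\le2\nu_{s-1})\ge\pi-\theta$. If $s\le q$, then also*
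$$\mathbb P_{s+1}\big(N_{s+1}(b+1)\le\nu_1\big)\ge\pi-6\theta .$$

**Proof.** By (a) and (12), with $\mathbb P_s$-probability at least $1-\theta$, at most $\nu_{s-1}$ slots cache no service of $P_s$. This gives the first claim.

Let
$$H=\{\tau_b\le2\nu_{s-1},\ N_{s+1}(b+1)\le\nu_1\}.$$
By the first claim, (b) and (12), we have $\mathbb P_s(H)\ge\pi-2\theta$. The event $H$ is determined by the algorithm's randomness and the first $\lfloor2\nu_{s-1}\rfloor$ slots.

The instances $I_s$ and $I_{s+1}$ differ only in the two rates of $P_s$, each by $\varepsilon_{s-1}$. By (11) with $U=4\nu_{s-1}$, we get $\mathbb P_{s+1}(H)\ge\mathbb P_s(H)-4\theta$. □

Now we chain the lemmas. The event $N_{s_0}(0)\le\nu_0$ is certain. After $s_0-1$ applications of Lemma D.1, we reach the event $N_{s_0}(s_0-1)\le\nu_{s_0-1}$.

For each $s=s_0+1,\dots,q+1$, we then apply Lemma D.2 once, to pass from $I_{s-1}$ to $I_s$, and Lemma D.1 a further $s-2$ times. This reaches the event $N_s(b)\le\nu_{s-1}$, with $b$ increased by $s-1$. The final value of $b$ is
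$$b^*=\sum_{s=s_0}^{q+1}(s-1)=Jq-\binom J2 .$$
Each of the $b^*$ applications loses at most $8\theta$. The first claim of Lemma D.2 therefore gives
$$\mathbb P_{q+1}(\tau_{b^*}\le2\nu_q)\ge1-8\theta b^*-\theta\ge0.1 .$$
But $M\le b^*$ forces $\tau_{b^*}=T>2\nu_q$, a contradiction. Hence $\mathcal R^+(M)\ge\theta^2A/4\ge T^{\alpha_q}/(1200J^2q^2)$. □

## Appendix E. Proofs of Lemma 4.1 and Theorem 4.3

**Proof of Lemma 4.1.** Use the thresholds $t_0=0$, $t_k=\lceil T^{1-2^{-k}}\rceil$ for $1\le k\le q$, and $t_{q+1}=T$. Since $t_q\ge T/2$, they satisfy $t_{k+1}\le2\sqrt{T(1+t_k)}$ for all $k\le q$.

Keep a sample counter for each of the $2K$ delays, and one common counter for the arrival rates. A quantity whose counter lies in $[t_k,t_{k+1})$ is estimated from its first $t_k$ samples, with radius $\sqrt{\Lambda'/(1+t_k)}$, where $\Lambda'=\ln(6KqT)$. All confidence intervals are valid with probability at least $1-1/T$.

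As in CCB, choose a cache that minimizes the lower confidence bound on latency, among those whose upper confidence bound on rate is at least $h$. Hold it until some counter reaches a threshold. This time is known in advance, so there are at most $(2K+1)q+1$ batches.

When the intervals are valid, $r_t^+$ is at most twice the sum of the radii of the $K$ delays incurred in slot $t$. In a slot with no load, all these $K$ counters increase. The radii charged to one counter sum to at most
$$\sum_{k=0}^qt_{k+1}\sqrt{\frac{\Lambda'}{1+t_k}}\le2(q+1)\sqrt{T\Lambda'} .$$
There is at most one slot with loads per batch, and it has regret at most $2L$. Finally, $v_t^+$ is at most $2L$ times the radius of the rates. Summing these bounds, and adding $2L$ for the failure event, proves the lemma. □

**Proof of Theorem 4.3.** We have $2^{-q-1}\le\alpha_q-\frac12\le2^{-q}$.

For the upper bounds, take $q=\lceil\ell\rceil$, so that $T^{\alpha_q}\le2\sqrt T$. Theorems 3.1 and 4.1 with $\delta=1/T$, together with Lemma 4.1, give
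$$M_T\le q,\qquad M_T^+\le1+\min\Big\{\binom q2,\ (2K+1)q\Big\}.$$

For the lower bounds, take $q=\lfloor\ell-2\log_2\ell\rfloor$. Then $T^{\alpha_q}\ge2^{\ell^2/2}\sqrt T$, and $2^{\ell^2/2}$ eventually exceeds every fixed power of $\ln T$. Theorem 3.2 gives $M_T^+\ge M_T>q$. This proves item 1, and item 3 when $K=2$.

If $K-L\ge2$, apply Theorem 4.2 with $J=\min\{q,\lfloor(K-L)/2\rfloor\}$. It gives
$$M_T^+>Jq-\binom J2\ge\frac{Jq}2 .$$
If $K\ge L+2\ell$, then $J=q$, which proves item 2. If $K\ge2L$ and $K\ge3$, then $K-L\ge2$ and $J\ge\min\{q,K/6\}$, which proves item 3. □
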